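# A Hautus Test for Resilient Interval Observers of Nonlinear Systems with Bounded Jacobians: Existence, Delay and Optimal Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when global Jacobian bounds suffice to certify a stable interval observer for a nonlinear discrete-time system whose sensors and actuators receive unbounded attacks. We attach to the bounds a set of positive numbers, the *interval zeros*. For a left-invertible linear system they are the moduli of the nonzero invariant zeros. An input-to-state stable (ISS) observer of mixed-monotone type can be certified, in some linear coordinates of some dimension and with some gains and delay, if and only if every interval zero is below one. The same condition is necessary and sufficient for an arbitrary estimator to be ISS uniformly over networks of such systems, with known, possibly time-varying couplings that obey the same bounds. When it holds, constant gains computed by linear programming and a delay of at most $n-1$ steps suffice, where $n$ is the number of states. The steady-state widths, the $\mathcal H_\infty$ gain and the convergence rate can each be brought arbitrarily close to the optimum of both classes. The observer solves a contraction equation at each step.

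## I. Introduction

Interval observers enclose the state of a system driven by bounded noise. Under false data injection, the enclosure must remain valid and narrow for attacks of any size. The usual design selects coordinates and gains, cancels the attack, and uses Jacobian bounds to derive a positive comparison system for the interval widths. When that system cannot be stabilized, the designer does not learn why. Other gains, more coordinates or a later estimate might succeed, or the task might be impossible.

*Literature review.* Khajenejad, Jin, Dinh and Yong [1] gave semi-definite programs for resilient interval observers of nonlinear systems, building on the mixed-monotone design in [2]. Their conditions are sufficient, and their optimality concerns a chosen comparison system. They require a rank condition that exposes the attack within one step. For nonlinear observations they also require a bounded state space, and an approximation error remains in their widths. Sufficient conditions with a change of coordinates, without attacks, appear in [3].

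More is known for linear systems. Tightest interval estimators are studied in [4], and redundant coordinates give time-invariant interval observers for detectable systems [5]. With unknown inputs, Hautus [6] characterized strong detectability through invariant zeros, and Sain and Massey [7] bounded the inversion delay by the state dimension. A nonlinear notion of strong detectability, stated as an inequality over pairs of trajectories, is used for moving horizon estimation in [8]. None of these results determines what Jacobian bounds can certify for a nonlinear system.

*Contributions.* We compare two classes of estimators. The first contains all designs certified from the Jacobian bounds in linear coordinates of any dimension. The second contains arbitrary estimators, required to work on networks that obey those bounds.

1. On every finite horizon the two classes have the same optimal widths. These are values of a linear program, and one gain attains all the finite ones (Theorem 1).
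2. Either class contains an ISS member exactly when no interval zero lies in $[1,\infty)$. A delay of $n-1$ then suffices, without the rank condition or bounded state space of [1]. If the test fails, every widening of the bounds by a factor $1+\varepsilon$ admits an undetectable finite network (Theorem 2).
3. Constant gains approach the optimal steady-state widths, $\mathcal H_\infty$ gain and convergence rate (Theorem 3).

For a single plant, the test is not necessary for estimators outside the first class; see Section V.

Several ideas have precedents. Optimality of linear estimators by duality comes from optimal recovery [9]. Small-gain tests become exact under time-varying perturbations [10] or replication of the plant [11]. Row-wise optimization of nonnegative matrices is studied in [12], and eigenvalue tests for convex processes in [13].

## II. Preliminaries

*Notation.* Absolute values, inequalities, maxima and suprema of vectors and matrices are entrywise. For vectors, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the vector of ones, and $z_J$ is the subvector indexed by $J$. The $j$th entry of $x_t$ is $x_{t,j}$. A matrix is Schur if its spectral radius is below one.

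We use linear programming (LP) duality and the following standard facts.

**Proposition 1.**

(a) A matrix $M\ge0$ is Schur if and only if $Mr<r$ for some $r>0$. In that case $z\le Mz+b$ implies $z\le(I-M)^{-1}b$.

(b) A nonempty set $\mathcal L(b)=\{r:\exists u,\ Pr+Qu\le Sb\}$ is a polyhedron with recession cone $\mathcal L(0)$. A linear function either attains its maximum on $\mathcal L(b)$ or is unbounded above. The latter occurs exactly when it is positive somewhere on $\mathcal L(0)$.

(c) [14] A real function that is 1-Lipschitz on a subset of a pseudometric space has a 1-Lipschitz extension to the whole space.

(d) [15] Let $\mathcal G$ be convex and $\Sigma$ compact and convex, both finite-dimensional. If $g$ is continuous, convex on $\mathcal G$ and concave on $\Sigma$, then $\inf_{\mathcal G}\sup_\Sigma g=\sup_\Sigma\inf_{\mathcal G}g$.

## III. Problem Formulation

***System Assumptions.*** The plant is that of [1]:

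$$x_{k+1}=f(x_k)+Ww_k+Gd_k,\qquad y_k=h(x_k)+Vv_k+Hd_k,\tag{1}$$

with state $x_k\in\mathbb R^n$ and attack $d_k\in\mathbb R^p$. The noise and the initial state satisfy $|(w_k,v_k)|\le\delta$ and $|x_0-\hat x_0|\le\rho$, where $\delta,\hat x_0,\rho$ are known.

**Assumption 1.** The Jacobian of $(f,h)$ lies in a known interval matrix on all of $\mathbb R^n$.

Let $\begin{bmatrix}A\\C\end{bmatrix}$ be the midpoint of that matrix and $F\ge0$ its radius. Put $\varphi(x)=(f(x)-Ax,\ h(x)-Cx)$, $B=[I\ \ 0]$ and $D=[0\ \ I]$. Then (1) becomes

$$\begin{aligned}x_{k+1}&=Ax_k+Bq_k+Ww_k+Gd_k,\\ y_k&=Cx_k+Dq_k+Vv_k+Hd_k,\end{aligned}\tag{2}$$

with $q_k=\varphi(x_k)$ and $|\varphi(x)-\varphi(x')|\le F|x-x'|$. Only this form is used below, and $B,D$ may be arbitrary.

***Unknown Input (or Attack) Signal Assumptions.*** Every sequence $d_k$ is allowed. We only discard attack directions that have no effect.

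**Assumption 2.** The matrix $\begin{bmatrix}G\\H\end{bmatrix}$ has full column rank.

Assumptions 1 and 2 hold throughout.

**Definition 1 (Network).** A network with bound $F$ consists of finitely many areas $a=1,\dots,m$. Each obeys (2), with its own noise, attack and initial center, and with the common bounds $\rho,\delta$. The areas interact through $q_k^a=\varphi_k^a(\mathbf x_k)$, where $\mathbf x=(x^1,\dots,x^m)$ and the known maps $\varphi_k^a$ satisfy

$$|\varphi_k^a(\mathbf x)-\varphi_k^a(\tilde{\mathbf x})|\le F\max_b|x^b-\tilde x^b|.\tag{3}$$

For smooth couplings, (3) holds if $\sum_b|\partial\varphi_k^a/\partial x^b|\le F$. The plant (1) is a network with one area.

***Window Form.*** On a window $[0,T]$, stack the states and attacks in $\xi$ and the terms $q_t$ in $q$. Stack $x_0-\hat x_0$ and the noises in $\omega$, and the data $\hat x_0,y_0,\dots,y_T$ in $\mathbf y$. Equations (2), together with $x_0=\hat x_0+(x_0-\hat x_0)$, take the form

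$$\mathsf P\xi=\mathsf Qq+\mathsf U\omega+\mathsf Y\mathbf y.\tag{4}$$

The uncertainty satisfies $|\omega|\le\bar\omega$, where $\bar\omega$ is formed from $\rho$ and $\delta$. Let $\mathsf F$ apply $F$ to each state in $\xi$, with zero columns for the attacks.

**Definition 2 (Estimator).** An estimator with delay $\tau\ge0$ is any rule that returns intervals guaranteed to contain $(x_k^a,d_{k-1}^a)$, for all areas and all $k\ge1$. It may use the network model, the bounds, the initial centers and all outputs up to time $k+\tau$. Its *framer error* $e_k$ is the supremum of the half-widths over all networks, areas and admissible data.

**Definition 3 (Embedding Observer).** An *embedding design* on a window consists of a finite vector $z$ of linear functions of $(\xi,q,\omega)$, an identity

$$z=\mathsf Az+\mathsf Bq+\mathsf C\omega+\mathsf D\mathbf y\tag{5}$$

valid for all solutions of (4), and a Schur matrix $\mathsf M$ whose rows satisfy

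$$\mathsf M_i\ge|\mathsf A_i|+|\mathsf B_i|\,\mathsf F\,|S_i|.\tag{6}$$

Here $S_iz$ must equal $\xi$, up to a linear function of $\mathbf y$, on the support of $|\mathsf B_i|\mathsf F$. The design *certifies* the half-widths $(I-\mathsf M)^{-1}|\mathsf C|\bar\omega$ for $z$.

An *embedding observer* with delay $\tau$ is a sequence of designs on $[0,k+\tau]$ in which $z$ contains $(x_k,d_{k-1})$. Its framer error $e_k$ is the certified half-width of these entries.

Unrolling an explicit mixed-monotone recursion gives such a design with nilpotent $\mathsf M$. The vector $z$ collects the auxiliary states, in constant or time-varying coordinates of any dimension, and (5) contains the gains. The right side of (6) is the largest magnitude that the bound $F$ permits for the Jacobian of $z\mapsto\mathsf A_iz+\mathsf B_i\varphi(S_iz)$. Hence comparison matrices derived from $F$ by Jacobian sign-stable splittings [1], [2] satisfy (6). The definition excludes nonlinear coordinates. It also excludes further information about $f,h$, such as the affine approximation on a bounded domain in [1].

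A superscript $x$ denotes the state entries of a vector, or the state rows of a matrix.

**Definition 4 (ISS).** An estimator or embedding observer is ISS if $\|e_k\|\le\beta(\|\rho\|,k)+\alpha(\|\delta\|)$ for all $k\ge1$, $\rho$ and $\delta$, with $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$. It is exponentially ISS if $\alpha$ is linear and $\beta(r,k)=cr\lambda^k$ with $\lambda<1$.

**Problem 1.** Determine when each class has an ISS member, which delays are possible, and which widths and $\mathcal H_\infty$ gain can be achieved.

## IV. Resilient Interval Observer Design

We first construct optimal framers on a window. We then characterize stability and optimize the steady state.

### A. Interval Framer Design

Call $\Lambda$ a *gain* for an index set $J$ if

- $\Lambda\mathsf P\xi=\xi_J$ for all $\xi$,
- the columns of $|\Lambda\mathsf Q|\mathsf F$ outside $J$ vanish, and
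- the remaining square matrix $M$ is Schur.

The first condition cancels the attack. Let $\varphi^a$ stack the couplings over the window, and set the entries of $\hat\xi^a$ outside $J$ to zero. The proposed framer is

$$\begin{aligned}\hat\xi_J^a&=\Lambda\mathsf Q\,\varphi^a(\hat\xi^1,\dots,\hat\xi^m)+\Lambda\mathsf Y\mathbf y^a,\\ \overline\xi{}^a_J,\ \underline\xi{}^a_J&=\hat\xi_J^a\pm(I-M)^{-1}|\Lambda\mathsf U|\bar\omega.\end{aligned}\tag{7}$$

For one area, this is the mixed-monotone embedding obtained from the decomposition function $\varphi_d(z,z')=\varphi(\frac{z+z'}2)+F\frac{z-z'}2$.

**Lemma 1 (Correctness).** For every gain, network and bound $\bar\omega$, equation (7) has a unique solution, and $\underline\xi{}^a_J\le\xi_J^a\le\overline\xi{}^a_J$. Its half-widths are those certified by an embedding design.

*Proof.* By (3) and Proposition 1(a), the right side of the first equation is a contraction in a weighted maximum norm. Multiplying (4) by $\Lambda$ gives

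$$\xi_J=\Lambda\mathsf Qq+\Lambda\mathsf U\omega+\Lambda\mathsf Y\mathbf y.$$

This is (5) with $z=\xi_J$, and (6) holds with $\mathsf M=M$. Subtracting (7) shows that $\zeta=\max_a|\xi_J^a-\hat\xi_J^a|$ satisfies $\zeta\le M\zeta+|\Lambda\mathsf U|\bar\omega$. Apply Proposition 1(a). ∎

The same argument allows the contraction iteration to stop early. If the residuals are $\varrho^a$, add $(I-M)^{-1}\max_a|\varrho^a|$ to the half-widths.

*Recursive observer.* Fix a horizon $N$ and a delay $\tau$. For $k\le N$, apply (7) on $[0,k+\tau]$. For $k>N$, apply it on $[k-N,k+\tau]$ with one constant gain, using the earlier enclosure of $x_{k-N}$ as the initial box. Each index set must contain $(x_k,d_{k-1})$. The framer errors obey

$$e_k=\mathcal Ae^x_{k-N}+\mathcal B\delta,\qquad k>N,\tag{8}$$

where $\mathcal A,\mathcal B\ge0$ are read from (7). Each area stores $N$ boxes and $N+\tau+1$ outputs. We call this construction *observer* (8).

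It is an estimator by Lemma 1. It is also an embedding observer. Indeed, each window's identity uses $\hat x_0$ and $x_0-\hat x_0$ only through their sum, which is a state enclosed in an earlier window. Unrolling therefore gives a block triangular $\mathsf M$ with Schur diagonal blocks.

The following objects determine the best gain.

**Definition 5 (Silent Family).** A silent family is a finite nonempty set of solutions $(\xi^a,q^a,\omega^a)$ of (4) with $\mathbf y=0$ such that

$$|\omega^a|\le\bar\omega,\qquad|q^a|\le\mathsf Fr,\qquad\text{where } r=\max_a|\xi^a|.$$

The vector $r$ is its *envelope*. Let $\mathcal L(\bar\omega)$ be the set of envelopes, and put $R(\bar\omega)=\sup\mathcal L(\bar\omega)$.

Members can be negated, and one member per entry suffices. Thus $r\in\mathcal L(\bar\omega)$ if and only if, for each entry $\mu$, there is a solution of

$$\begin{gathered}\mathsf P\xi^\mu=\mathsf Qq^\mu+\mathsf U\omega^\mu,\qquad\xi^\mu_\mu=r_\mu,\\ |\xi^\mu|\le r,\qquad|q^\mu|\le\mathsf Fr,\qquad|\omega^\mu|\le\bar\omega.\end{gathered}\tag{9}$$

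These constraints are jointly linear, so each $R_\mu$ is the value of an LP. The map $R$ is monotone and positively homogeneous.

**Theorem 1 (Exact Optimal Widths).** Fix a window and $\bar\omega$, and let $J=\{\mu:R_\mu(\bar\omega)<\infty\}$.

(a) Any rule that encloses $\xi_\mu$ from the window's data has worst-case half-width at least $R_\mu(\bar\omega)$ over networks. No embedding design certifies a smaller half-width for $\xi_\mu$.

(b) There is a gain for $J$ for which the half-widths in (7) equal $R_J(\bar\omega)$.

*Proof.* (a) Take a silent family with state envelopes $r_t$, and make each member an area. For each $t,j$, choose an area $b(t,j)$ and a sign $\sigma_{t,j}$ with $\sigma_{t,j}x_{t,j}^{b(t,j)}=r_{t,j}$. With $0/0=0$, define

$$\varphi^a_{t,i}(\mathbf x)=\frac{q^a_{t,i}}{(Fr_t)_i}\sum_jF_{ij}\,\sigma_{t,j}\,x_j^{b(t,j)}.\tag{10}$$

These couplings are linear and satisfy (3). The family and its negative are trajectories of this network with zero data. The interval for $\xi_\mu^a$ must therefore contain $\pm\xi_\mu^a$, which proves the first claim.

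For an embedding design, put $\zeta=\max_a|z^a|$. Since $\mathbf y=0$, we have $|\mathsf B_i|\mathsf Fr\le|\mathsf B_i|\mathsf F|S_i|\zeta$. Equations (5) and (6) give $\zeta\le\mathsf M\zeta+|\mathsf C|\bar\omega$. By Proposition 1(a), $\zeta$ is at most the certified half-width.

(b) By Proposition 1(b), $J$ does not depend on $\bar\omega$, and $R_J(0)=0$. Moreover, some $r^\infty\in\mathcal L(0)$ is positive at every entry outside $J$. Call an entry $c$ of $q$ *free* if $\mathsf F_{c\mu}>0$ for some $\mu\notin J$.

For $r\in\mathbb R^J_{\ge0}$, extended by zeros, and $\mu\in J$, let $\Psi_\mu(r,\bar\omega)$ be the supremum of $\xi_\mu$ subject to

$$\mathsf P\xi=\mathsf Qq+\mathsf U\omega,\qquad|\omega|\le\bar\omega,\qquad|q_c|\le(\mathsf Fr)_c\ \text{ for non-free }c.$$

We claim that, for every $\bar\omega\ge0$,

$$0\le r\le\Psi(r,\bar\omega)\quad\Longrightarrow\quad r\le R_J(\bar\omega).\tag{11}$$

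For each $\mu\in J$, choose a feasible solution with $\xi_\mu\ge r_\mu$. Adjoin a large multiple of a noise-free family with envelope $r^\infty$. The resulting envelope dominates $r$ on $J$, so the non-free constraints hold. It is as large as desired outside $J$, so the free constraints hold too. The union is silent, which proves (11).

By homogeneity, $\Psi_\mu(0,0)$ is zero or infinite. If it were infinite, (11) applied to the $\mu$th unit vector would contradict $R_J(0)=0$. Thus all these LPs are bounded, and duality gives

$$\Psi_\mu(r,\bar\omega)=\min_\lambda\ \big(|\lambda^\top\mathsf Q|\mathsf Fr+|\lambda^\top\mathsf U|\bar\omega\big).\tag{12}$$

Here $\lambda^\top\mathsf P$ is the $\mu$th unit row, and $\lambda^\top\mathsf Q$ vanishes at the free entries. Only the cost of the dual LP depends on $(r,\bar\omega)$. We may therefore restrict $\lambda$ to a finite set independent of $(r,\bar\omega)$.

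For $\varepsilon>0$, consider the polyhedron $\{r\ge0:r\le\Psi(r,\bar\omega)+\varepsilon\mathbf 1\}$. Its recession cone is $\{r\ge0:r\le\Psi(r,0)\}$, which is $\{0\}$ by (11). Let $r^\varepsilon$ maximize $\mathbf 1^\top r$ over it. By monotonicity, $\Psi(r^\varepsilon,\bar\omega)+\varepsilon\mathbf 1$ is also feasible, so it equals $r^\varepsilon$.

Stack minimizers of (12) at $r^\varepsilon$ as the rows of $\Lambda$. Then

$$r^\varepsilon=Mr^\varepsilon+|\Lambda\mathsf U|\bar\omega+\varepsilon\mathbf 1.$$

Hence $M$ is Schur and $\Lambda$ is a gain for $J$. One $\Lambda$ occurs along a sequence $\varepsilon\to0$. The limit $r=(I-M)^{-1}|\Lambda\mathsf U|\bar\omega$ satisfies $r=\Psi(r,\bar\omega)$, so $r\le R_J(\bar\omega)$ by (11). Lemma 1 and part (a) give equality. ∎

The proof computes the gain by LPs whose sizes are polynomial in $T$ and the system dimensions.

The couplings (10) vary with time. This can be avoided when the attack reaches every state.

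**Proposition 2.** If no row of $[G\ \ AG\ \cdots\ A^{n-1}G]$ is zero, Theorem 1(a) holds with time-invariant couplings.

*Proof.* Add to the family one noise-free area with zero coupling for each pair $(t,j)$. Apply an attack impulse so that its $j$th state is zero before time $t$ and equals $K$ at time $t$. An impulse needed before time zero is absorbed into that area's initial center.

The family and its negative, with the same added areas, have equal data. Prescribe $\varphi^a=\pm q_t^a$ at the network states they visit. Two such states at the same time satisfy (3), because $2|q_t^a|\le2Fr_t$. At different times, the maximum in (3) is at least $K\mathbf 1$, so (3) holds for large $K$. Extend each $\varphi^a_i$ by Proposition 1(c), using the $i$th entry of the right side of (3) as the pseudometric. ∎

### B. Interval Zeros and Existence of ISS Observers

A *null trajectory* is a sequence $(x_t,q_t,d_t)_{t\in\mathbb Z}$ satisfying (2) with zero noise and zero output. By Assumption 2, $d_t$ is a fixed linear function of $x_t,x_{t+1},q_t$. Bounds on $x$ and $q$ therefore also bound $d$.

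**Definition 6 (Interval Zero).** A number $s>0$ is an interval zero if there is a nonzero $r\in\mathbb R^n_{\ge0}$ such that, for each $j$, some null trajectory satisfies

$$x_{0,j}=r_j,\qquad|x_t|\le s^tr,\qquad|q_t|\le s^tFr\qquad(t\in\mathbb Z).\tag{13}$$

For fixed $s$, with $\mathbf 1^\top r=1$, this is an infinite-dimensional linear feasibility problem.

For a given delay $\tau$, let $R_k(\rho,\delta)$ be the entries of $R$ for $(x_k,d_{k-1})$ on the window $[0,k+\tau]$. From now on, $r_t$ denotes the envelope of the states at time $t$.

**Lemma 2.** (a) Suppose a set of null trajectories has envelope $r_t=\sup|x_t|$ with $0<\sup_ts^{-t}\|r_t\|<\infty$, and all its members satisfy $|q_t|\le Fr_t$. Then $s$ is an interval zero.

(b) If $s,r$ are as in Definition 6, then $R_k^x(r,0)\ge s^kr$ for all $k$ and $\tau$.

*Proof.* (a) Put $r=\sup_ts^{-t}r_t$. Every rescaled shift $t\mapsto s^{-u}(x_{t+u},q_{t+u},d_{t+u})$ of a member satisfies the inequalities in (13). The supremum of $|x_{0,j}|$ over these shifts is $r_j$. The null trajectories satisfying those inequalities form a symmetric set that is compact under pointwise convergence. Hence the value $r_j$ is attained.

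(b) For each $j$ and each time $u$ in the window, delay the $j$th trajectory in (13) by $u$ and multiply it by $s^u$. This gives a silent family with state envelope $s^tr$. ∎

For $F=0$, the interval zeros are the numbers $|z|>0$ at which $\begin{bmatrix}zI-A&-G\\C&H\end{bmatrix}$ loses column rank. A kernel vector gives a mode whose real and imaginary parts satisfy Lemma 2(a). Conversely, full column rank on $|z|=s$ gives a left inverse with an absolutely convergent Laurent series there. That inverse forces every null trajectory of size $O(s^t)$ to vanish. Thus Definition 6 extends the test of [6].

Call a delay $\tau$ *sufficient* if $R_1^x(0,0)=0$. One LP decides this. For a sufficient delay, $L=\|R_1^x(\mathbf 1,\mathbf 1)\|$ is finite by Proposition 1(b). Restricting a silent family on $[0,k+\tau]$ to subwindows gives

$$\|r_{t+1}\|\le L\max(\|r_t\|,\|\delta\|),\qquad t<k.\tag{14}$$

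Together with Assumption 2, this shows that every $R_k(\rho,\delta)$ is finite.

**Lemma 3 (Delay).** If $n-1$ is not a sufficient delay, every sufficiently large $s$ is an interval zero.

*Proof.* There is a noise-free silent family on $[0,n]$ with $r_0=0$ and $r_1\ne0$. With $\min\emptyset=\infty$, put

$$t_j=\min\{t:r_{t,j}>0\},\qquad u_i=\min\{t_j:F_{ij}>0\}.$$

A *path of length $k$* starts at $x_0=0$ and satisfies (2), with zero noise and output, at times $0,\dots,k-1$. At those times we also require $x_{t,j}=0$ for $t<t_j$, and $q_{t,i}=0$ for $t<u_i$. Every member of the family gives paths of all lengths up to $n+1$.

Let $X_k$ be the subspace of terminal states of paths of length $k$. Delaying a path by one step shows that $X_k\subseteq X_{k+1}$. Since $X_1\ne\{0\}$, there is a $k$ with $1\le k\le n$ and $X_k=X_{k+1}$.

For each $j$ with $t_j\le k$, take a member attaining $r_{t_j,j}$, as a path of length $k+1$. Subtract a delayed path of length $k$ with the same terminal state, and extend by zeros. The result is a null trajectory supported in $[0,k]$. On $[0,k]$ the delayed path has $x_{t,l}=0$ for $t\le t_l$ and $q_{t,i}=0$ for $t\le u_i$. The subtraction therefore preserves the leading entries. For $t_l,u_i\le k$,

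$$|x_{t_l,l}|\le r_{t_l,l},\qquad|q_{u_i,i}|\le\sum_{l:\,t_l=u_i}F_{il}\,r_{t_l,l},\tag{15}$$

with equality in the first bound when $l=j$. Earlier entries vanish. Components with $t_l>k$ or $u_i>k$ vanish identically.

Set $\hat r_l=s^{-t_l}r_{t_l,l}$ if $t_l\le k$, and $\hat r_l=0$ otherwise. Then $\hat r\ne0$. By (15), the bounds $|x_t|\le s^t\hat r$ and $|q_t|\le s^tF\hat r$ hold at the leading entries. At the finitely many later nonzero entries, the right sides tend to infinity with $s$. So all the bounds hold for large $s$.

The $j$th trajectory attains $s^{t_j}\hat r_j$ in absolute value at time $t_j$. Shifting, rescaling and possibly negating it gives (13). When $\hat r_j=0$, use the zero trajectory. ∎

**Lemma 4 (Rate).** For a sufficient delay, put $a_k=\|R_k^x(\mathbf 1,0)\|$. The limit $s^\star=\lim a_k^{1/k}$ exists. It is the largest interval zero, or is $0$ if there is none.

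*Proof.* Put $a_0=1$. Restriction to subwindows shows that a noise-free silent family on $[0,k+\tau]$ satisfies

$$\|r_t\|\le a_{t-u}\|r_u\|,\qquad0\le u\le t\le k.\tag{16}$$

Thus $a_{k+l}\le a_ka_l$, and $s^\star=\inf_ka_k^{1/k}$ is the limit. By Lemma 2(b), every interval zero is at most $s^\star$. It remains to show that $s=s^\star$ is an interval zero when it is positive.

For each $k$, choose a family with $\|r_0\|\le1$ and $\|r_k\|=a_k\ge s^k$. Put

$$g_t=\log(s^{-t}\|r_t\|),\qquad b_k=\max_{0\le t\le k}\log(s^{-t}a_t)=o(k).$$

Applying (16) on $[0,t]$ and on $[t,k]$ gives $|g_t|\le b_k$ for $0\le t\le k$. Let $\theta_k=(8b_k+1)/k$, and let $t^\ast$ maximize $g_t-\theta_k|t-\lfloor k/2\rfloor|$ on $[0,k]$. Then

$$|t^\ast-\lfloor k/2\rfloor|\le k/4,\qquad g_t\le g_{t^\ast}+\theta_k|t-t^\ast|.$$

Move the time origin to $t^\ast$ and divide the family by $\|r_{t^\ast}\|$. The new envelope satisfies $\|r_0\|=1$ and $\|r_t\|\le s^te^{\theta_k|t|}$ for $|t|\le k/4-1$.

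For each $(t,j)$, label a member attaining $r_{t,j}$. Along a diagonal subsequence $k\to\infty$, the envelopes and all labelled members converge pointwise. The limiting members are null trajectories whose envelope is the limiting envelope. They satisfy $|q_t|\le Fr_t$, $\|r_0\|=1$ and $\|r_t\|\le s^t$ on $\mathbb Z$. Lemma 2(a) applies. ∎

The networks obtained from Lemma 2(b) grow with the horizon. After a slight widening of the bounds, one finite network suffices for all time.

**Lemma 5.** If $s\ge1$ is an interval zero and $\varepsilon>0$, some network with bound $(1+\varepsilon)F$ has two noise-free trajectories with equal outputs whose state difference does not tend to zero.

*Proof.* Let $r$ be as in (13), and fix a small $\theta>0$. We construct finitely many null trajectories with envelope at least $(1-2\theta)s^tr$ and with $|q_t|\le(1+2\theta)s^tFr$. For small $\theta$ they form a silent family for $(1+\varepsilon)F$ at all times. Formula (10) turns this family into a network trajectory with the same outputs as the zero trajectory.

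Dividing all signals at time $t$ by $s^t$ replaces $(A,B,G)$ by $(A,B,G)/s$. So we may assume $s=1$.

Let $\mathcal V$ be the space of null trajectories with $|x_t|\le cr$ and $|q_t|\le cFr$ for some $c$, normed by the least such $c$. The shift $(\sigma u)_t=u_{t+1}$ is an invertible isometry of $\mathcal V$. Two elements with the same state at some time can be spliced there.

Let $Z_t$ be the space of states $x_t$ of elements with $x_0=0$. Splicing with zero shows that these spaces increase with $t\ge0$, so they stabilize at some $Z=Z_h$. The subspace $\mathcal N=\{u\in\mathcal V:x_0\in Z\}$ is closed and has finite codimension. Splicing shows that $x_0\in Z$ implies $x_1\in Z_{h+1}=Z$. Thus $\sigma\mathcal N\subseteq\mathcal N$, and equality follows by comparing codimensions. In particular, all states of an element of $\mathcal N$ lie in $Z$.

The shift induces an isometry of the finite-dimensional space $\mathcal V/\mathcal N$. Its powers lie in a compact group, so they return near the identity with bounded gaps.

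Fix $j$, and let $u$ be the corresponding trajectory in (13). For any $\ell$, we can choose times $(T_i)_{i\in\mathbb Z}$ with bounded gaps of length at least $\ell$, and elements

$$u^i\in u+\mathcal N,\qquad\|u^i-\sigma^{-T_i}u\|_{\mathcal V}\le\theta.$$

On $[T_i,T_{i+1}]$, interpolate linearly in time from $u^i$ to $u^{i+1}$. The interpolated sequence has zero output. Its defect in the state equation at time $t$ is

$$\Delta_t=\frac{x^{i+1}_{t+1}-x^i_{t+1}}{T_{i+1}-T_i}\in Z,\qquad\|\Delta_t\|=O(1/\ell).$$

Since $Z=Z_h$ is finite-dimensional, some element of $\mathcal V$ of norm $O(1/\ell)$ has $x_{t+1-h}=0$ and $x_{t+1}=\Delta_t$. Keep it on $[t+1-h,t]$ and set it to zero elsewhere. This correction has zero output, and its only defect is $-\Delta_t$ at time $t$.

Add all the corrections. At most $h$ overlap at any time. For large $\ell$ we obtain an element of $\mathcal V$ with norm at most $1+2\theta$ and with $x_{T_i,j}\ge(1-2\theta)r_j$ for all $i$. The gaps are bounded, so finitely many shifts cover all times. Doing this for each $j$ gives the required family. ∎

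**Theorem 2 (Hautus Test for Resilient Interval Observers).** Under Assumptions 1 and 2, the following are equivalent.

(i) No interval zero lies in $[1,\infty)$.

(ii) Some embedding observer (Definition 3), with some delay, is ISS.

(iii) Some estimator (Definition 2), with some delay, is ISS uniformly over networks with bound $F$.

(iv) For some $\varepsilon>0$, in each network with bound $(1+\varepsilon)F$, the states of any two noise-free trajectories with equal outputs converge to each other.

(v) Observer (8), with delay $n-1$ and a suitable horizon and gains, is exponentially ISS.

If these hold, a delay $\tau$ can be used in (ii), (iii) or (v) exactly when it is sufficient. Condition (i) is also equivalent to the LP certificate $\|R_N^x(\mathbf 1,0)\|<1$ for some $N$, together with sufficiency of $\tau=n-1$.

*Proof.* Assume (i). By Lemma 3, $n-1$ is sufficient. Let $\tau$ be any sufficient delay. Lemma 4 gives $s^\star<1$, so $a_N<1$ for some $N$. All $R_k$ are finite by (14). Theorem 1 therefore supplies the start-up gains, and a constant gain that is optimal for $(\rho,\delta)=(\mathbf 1,0)$. For this gain,

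$$\mathcal A^x\mathbf 1=R_N^x(\mathbf 1,0)<\mathbf 1.$$

Equation (8) is thus exponentially ISS. This proves (v), and the same statement for every sufficient delay.

For small $\varepsilon$, these finitely many matrices remain gains when $F$ is replaced by $(1+\varepsilon)F$, and $\mathcal A^x\mathbf 1<\mathbf 1$ persists. Place the initial states of two noise-free trajectories with equal outputs in common boxes. Both trajectories then lie in the same shrinking intervals, which proves (iv).

Statement (v) implies (ii) and (iii), since observer (8) belongs to both classes. Either (ii) or (iii) gives, by Theorem 1(a),

$$\|R_k(\rho,\delta)\|\le\beta(\|\rho\|,k)+\alpha(\|\delta\|).$$

Taking $\rho=0$ and $\delta=0$ shows that the delay is sufficient. Taking $\delta=0$ and $k\to\infty$ gives (i), by Lemma 2(b). Lemma 5 shows that (iv) implies (i). The LP certificate follows from Lemmas 3 and 4. ∎

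Condition (iv) asks for no rate, no robustness to noise and no uniformity over networks. The delay bound is sharp: a chain of $n$ delays from $d$ to $y$ needs $\tau=n-1$.

### C. ISS and $\mathcal H_\infty$-Optimal Interval Observer Synthesis

Assume (i) and fix a sufficient delay. Define

$$r^\star(\delta)=\sup_\rho\limsup_{k\to\infty}R_k(\rho,\delta),\qquad\gamma^\star=\sup_{\delta\ge0,\ \|\delta\|_2=1}\|r^{\star x}(\delta)\|_2.$$

Both are finite by Theorems 1 and 2. By Theorem 1(a), every estimator and every embedding observer with this delay satisfies

$$\sup_\rho\limsup_{k\to\infty}e_k\ge r^\star(\delta).\tag{17}$$

Its steady-state Euclidean gain from $\delta$ to $e^x$ is therefore at least $\gamma^\star$. So is its $\mathcal H_\infty$ gain, whenever its error system is stable, linear and time-invariant. By Lemma 4, its noise-free errors cannot decay at a geometric rate smaller than $s^\star$.

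**Theorem 3 (Optimal Synthesis).** Suppose no interval zero lies in $[1,\infty)$ and $\tau$ is sufficient. For $0<\varepsilon\le1$, each of the following is achieved by an exponentially ISS observer with delay $\tau$.

(a) For a given $\delta$, an observer (8) has $\lim e_k\le r^\star(\delta)+\varepsilon\mathbf 1$, in all state and attack entries simultaneously.

(b) Suppose $W=I$ and all process noise half-widths in $\delta$ are at least $\delta_0>0$. Put $\kappa=\max(1,\|r^{\star x}(\delta)\|/\delta_0)$. An observer (8) with $N=1+\lceil3\kappa^2/\varepsilon\rceil$ has $\lim e_k\le(1+\varepsilon)r^\star(\delta)$.

(c) A convex combination of finitely many observers (8) has $\mathcal H_\infty$ gain at most $\gamma^\star+\varepsilon$ from $\delta$ to $e^x$.

(d) An observer (8) has noise-free errors $O((s^\star+\varepsilon)^k)$.

*Proof.* Suppose $R_N^x(c\mathbf 1,\delta)<c\mathbf 1$, and choose the gain that is optimal for $(c\mathbf 1,\delta)$. Then $c\mathcal A\mathbf 1+\mathcal B\delta=R_N(c\mathbf 1,\delta)$. Hence $\mathcal A^x$ is Schur and $\lim e_k^x\le c\mathbf 1$. Substitution into (8) gives

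$$\lim e_k\le R_N(c\mathbf 1,\delta).\tag{18}$$

(a) Choose $c>\|r^\star(\delta)\|+\varepsilon$. Then choose $N$ with $R_N(c\mathbf 1,\delta)\le r^\star(\delta)+\varepsilon\mathbf 1$, and apply (18).

(b) Prepending a zero step shows that $R_k(0,\delta)$ is nondecreasing in $k$, hence at most $r^\star(\delta)$. Put $c=3\kappa\delta_0$, and take a silent family on $[0,N+\tau]$ with bounds $(c\mathbf 1,\delta)$. Its initial states can be produced from zero by one step of process noise within the bound $3\kappa\delta$. Consequently,

$$\|r_t\|\le3\kappa\|R^x_{t+1}(0,\delta)\|\le3\kappa^2\delta_0,\qquad t\le N.$$

Multiply the signals at time $t$ by $\theta_t=\min(t/(N-1),1)$, and add $(\theta_{t+1}-\theta_t)x_{t+1}$ to the process noise. The result is a silent family with zero initial state and noise bound $(1+\varepsilon)\delta$. Its entries $(x_N,d_{N-1})$ are unchanged. Thus

$$R_N(c\mathbf 1,\delta)\le(1+\varepsilon)R_N(0,\delta)\le(1+\varepsilon)r^\star(\delta).$$

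The state entries are at most $2\kappa\delta_0<c$, so (18) applies.

(c) Each observer (8) with Schur $\mathcal A^x$ has $\lim e_k^x=\Gamma\delta$ for some $\Gamma\ge0$. Let $\mathcal G$ be the convex hull of these matrices. Convex combinations of valid framers are valid, so every $\Gamma\in\mathcal G$ is realized. The associated error system has a nonnegative impulse response. Its frequency response is therefore bounded entrywise in modulus by $\Gamma$, and its $\mathcal H_\infty$ gain is $\|\Gamma\|_2$.

For $\pi$ in the probability simplex, put

$$g(\Gamma,\pi)=\|\Gamma\sqrt\pi\|_2^2=\sum_{i,j,l}\Gamma_{ij}\Gamma_{il}\sqrt{\pi_j\pi_l}.$$

This function is convex in $\Gamma$. It is concave in $\pi$, because geometric means are concave and $\Gamma\ge0$. Also $\max_\pi g=\|\Gamma\|_2^2$. By (17) and part (a), $\inf_\Gamma g=\|r^{\star x}(\sqrt\pi)\|_2^2$. Proposition 1(d) now gives $\inf_{\mathcal G}\|\Gamma\|_2=\gamma^\star$.

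(d) The observer in the proof of Theorem 2 has geometric rate at most $a_N^{1/N}$, which tends to $s^\star$. ∎

## V. Illustrative Examples

*Redundant coordinates.* Let $x=(x',x_3)$ with $x'\in\mathbb R^2$, let $\Theta$ be the rotation by $\pi/4$, and let $1/\sqrt2<\lambda<1$. Omitting noise, consider

$$x'^{+}=\lambda\Theta x'+bx_3+\phi(x'),\qquad x_3^+=d,\qquad y=x_3+\psi(x_3).$$

Assume $|\phi(z)-\phi(z')|\le\gamma|z-z'|$, and let the Lipschitz bound of $\psi$ be below one.

No constant change of basis for $x'$ gives a stable comparison matrix, even for $\gamma=0$. A real matrix $K$ similar to $\lambda\Theta$ has trace $\sqrt2\lambda$ and determinant $\lambda^2$, so $|K_{12}K_{21}|\ge\lambda^2/2$. The spectral radius of $|K|$ is then at least $\sqrt2\lambda>1$.

In (13), the output equation forces $r_3=0$. For $s\ge1$ we obtain

$$r'\le\gamma\sum_{k\ge0}\lambda^ks^{-k-1}|\Theta^k|\,r'.$$

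Both row sums of this matrix equal $\gamma(s+\sqrt2\lambda)/(s^2-\lambda^2)$. If this number is below one, then $r'=0$. Otherwise, the responses to all inputs $|q'_t|\le\gamma s^t\mathbf 1$ satisfy Lemma 2(a). An ISS embedding observer therefore exists exactly when

$$\gamma<\frac{1-\lambda^2}{1+\sqrt2\lambda}.$$

For $\lambda=0.9$ the threshold is about $0.0836$. In a single plant, $x_3$ is recovered from $y$, and the $x'$ dynamics contract in the Euclidean norm for $\gamma<0.1$. Between these two values the single plant has a stable estimator. However, no embedding observer is ISS, and no estimator is ISS uniformly over networks.

*Testing $s=1$ is not enough.* Consider

$$x_1^+=x_2,\qquad x_2^+=d,\qquad y_1=x_1+\psi_1(x_2),\qquad y_2=x_2+\psi_2(x_1),$$

with Lipschitz bounds $\gamma_1,\gamma_2>0$. Conditions (13) force $r_2=sr_1$, $r_1\le\gamma_1r_2$ and $r_2\le\gamma_2r_1$. Conversely, $x_t=(s^t,s^{t+1})$ satisfies (13) whenever these inequalities hold. The interval zeros are thus the numbers $s$ with $1/\gamma_1\le s\le\gamma_2$, and an ISS observer exists exactly when $\gamma_2<1$ or $\gamma_1\gamma_2<1$.

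For $\gamma_1=1/2$ and $\gamma_2=3$, the linear part measures the whole state and $s=1$ is not an interval zero. The test nevertheless fails on $[2,3]$.

## VI. Conclusion

Interval zeros determine whether global Jacobian bounds can certify a stable resilient interval observer in any linear coordinates. They also determine whether any estimator is uniformly stable on the networks that obey those bounds. When the test passes, linear programs give constant-gain observers with delay at most $n-1$, and their widths, $\mathcal H_\infty$ gain and convergence rate can each approach the optimum for the chosen delay.

The horizon is bounded here only under the noise assumption of Theorem 3(b), and in terms of the optimal width. We have not given a terminating procedure for deciding that the test fails. Those questions, and a continuous-time counterpart, are left open.
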